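\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, booktabs}
    \def\PP{\mathbb P}
    \def\EE{\mathbb E}
    \def\geq{\geqslant}
    \def\leq{\leqslant}
    \def\loss{\mathrm{loss}}
    \def\leak{\mathrm{leak}}
    \DeclareMathOperator{\ord}{ord}
    \newcommand{\avg}[1]{\langle #1 \rangle}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\begin{document}

\title{Best Before: \\ The Shelf Life of Recycled Entropy in Exact Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    An exact sample of a discrete distribution $D$ can cost almost two more
    fair coin tosses than the entropy $H(D)$.  Shao and Wang's MichelangeRoll
    lowers the cost to $H(D) + \varepsilon$ per sample by storing leftover
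    entropy and releasing it about every $1/\varepsilon$ samples.  Other work
    studies how much storage this takes.  We study how long the entropy has
    to be stored.

    A sampler has \emph{shelf life} $b$ if, given the samples so far, tosses
    that are at least $b$ samples old say nothing about future samples.  Fix
    a rational $D$ whose masses are not all powers of $1/2$, and let $q$ be
    its least mass.  We prove that the best cost with shelf life $b$ lies
    between $H(D) + \Omega(q^b / b^3)$ and $H(D) + O(b q^b)$.  So the
    shortest shelf life that permits $H(D) + \varepsilon$ is
    $\log(1/\varepsilon) / \log(1/q) + O(\log\log(1/\varepsilon))$.  The
    lower bound allows unlimited memory.  It extends to every exact sampler
    of $D$ once the information still carried by old tosses is added to the
    cost.
\end{abstract}

\section{Introduction}

    A sampler that starts afresh for every sample of a distribution $D$ can
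    do no better than the tree of Knuth and Yao \cite{KY76}, which may use
    nearly $H(D) + 2$ fair tosses.  To get below that, a toss drawn for one
    sample has to help with later ones.  The oldest way to arrange this is
    batching.  Sharing one tree among $2/\varepsilon$ samples brings the cost
    below $H(D) + \varepsilon$, and a toss may then affect the output for
    $2/\varepsilon$ samples.

    Shao and Wang's MichelangeRoll \cite{SW25} reaches the same cost without
    the exponentially large tree.  It collects leftover entropy in an integer
    register and converts the register back into tosses about once every
    $1/\varepsilon$ samples.  The memory is thus far smaller than that of a
    batch, but the entropy waits just as long.  Draper and Saad showed that
    $O(\log(1/\varepsilon))$ bits of memory suffice \cite{DS26a} and that
    this order is necessary \cite{DS26b}.  These results leave the waiting
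    time undetermined.  \emph{How long must leftover entropy be kept?}

    Here is a way to measure it that does not depend on how the sampler is
    built.  Let $X_1, X_2, \dotsc$ be the samples, and let $U_t$ be the
    string of all tosses drawn by the time $X_t$ is output.  The sampler has
    \emph{shelf life} $b$ if, for every $t$,
    \[
        (X_{t+b+1}, X_{t+b+2}, \dotsc)
        \quad \text{is independent of} \quad
        (U_t, X_1, \dotsc, X_{t+b}).
    \]
    Thus an observer who copies the whole memory at time $t$, and keeps
    watching the output, has no advantage left $b$ samples later.  This is an
    information-theoretic version of recovery from state compromise in
    pseudorandom generators \cite{BH05}.  To cover samplers whose tosses only
    fade gradually, we use the two quantities
    \begin{equation}
        \loss \coloneqq \limsup_{T\to\infty} \frac{\EE|U_T|}{T} - H(D),
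        \qquad
        \leak_b \coloneqq \limsup_{T\to\infty} \frac1T \sum_{t=1}^T
            I(U_t; X_{>t+b} \mid X_{\leq t+b}).                 \label{defs}
    \end{equation}
    Shelf life $b$ implies $\leak_b = 0$.

    \begin{theorem} [main]                                   \label{thm:main}
        Let $D$ be a distribution with $n \geq 2$ positive masses, the least
        of which is $q$.  The following hold for all integers $b \geq 1$,
        with implied constants that depend only on $D$.
        \begin{itemize}
            \item[(A)] Suppose that the masses are rational and not all
                powers of $1/2$.  Then every exact sampler of $D$ has
                $\loss + \leak_b = \Omega(q^b / b^3)$.  If moreover $H(D)$
                is irrational, the bound is $\Omega(q^b / b^2)$.
            \item[(B)] Some exact sampler of $D$ has shelf life $b$ and
                $\loss = O(b q^b)$.  If the masses are rational, its memory
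                and its expected time per sample can be made polynomial in
                $b$.
            \item[(C)] A single exact sampler of $D$, with unbounded memory,
                has $\loss = 0$ and $\leak_b = O(b q^b)$ for all $b$ at once.
        \end{itemize}
    \end{theorem}

    For $D$ as in (A), it follows that the shortest shelf life compatible
    with $H(D) + \varepsilon$ tosses per sample is
    \begin{equation}
        \frac{\log(1/\varepsilon)}{\log(1/q)}
        + O\bigl(\log\log(1/\varepsilon)\bigr).                 \label{life}
    \end{equation}
    So the $1/\varepsilon$ wait of MichelangeRoll can be shortened
    exponentially, and \eqref{life} is where the improvement ends.  The
    leading constant depends on the rarest outcome and on nothing else.  For
    Bernoulli$(1/100)$, the example that closes \cite{SW25}, a sample carries
    only $0.08$ bits, yet the optimal loss is $100^{-b+o(b)}$.  The exception
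    in (A) is needed: if all masses are powers of $1/2$, the Knuth--Yao tree
    has shelf life $0$ and no loss.  Table~\ref{tab:life} lists the
    guarantees side by side.

    Section~\ref{sec:background} fixes the model and discusses earlier work.
    Sections~\ref{sec:crumbs} and~\ref{sec:carve} prepare the lower bound and
    the construction, respectively, and Section~\ref{sec:proof} derives
    Theorem~\ref{thm:main}.  Appendix~\ref{app:real} obtains the same
    exponent for almost every real $D$.

\begin{table}
    \centering
    \caption{
        Loss per sample against shelf life.  The last row assumes rational
        masses that are not all powers of $1/2$.
    }                                                        \label{tab:life}
    \bigskip
    \begin{tabular}{ccc}
        \toprule
        Sampler & Loss & Shelf life \\
        \midrule
        Knuth--Yao, one at a time \cite{KY76} & $< 2$ & $0$ \\
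        Knuth--Yao, batches of $b + 1$ & $< 2/(b + 1)$ & $b$ \\
        online refinement \cite{KY76, HH97} & $0$ & no bound given \\
        MichelangeRoll \cite{SW25} & $\varepsilon$
            & no bound given; reset period $\approx 1/\varepsilon$ \\
        Draper--Saad \cite{DS26a} & $\varepsilon$ & no bound given \\
        Theorem~\ref{thm:main}(B) & $O(b q^b)$ & $b$ \\
        \midrule
        any sampler, by Theorem~\ref{thm:main}(A)
            & $\Omega(q^b / b^3)$ & $b$ \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Trees, Recyclers, and Delays}                 \label{sec:background}

    Write $D = (p_1, \dotsc, p_n)$, so that $q = \min_i p_i \leq 1/2$.  We
    regard outcomes as letters and write $p(v)$ for the product of the masses
    of the letters of a word $v$.  Entropy is measured in bits.

    A \emph{sampler} is a deterministic rule that draws fair tosses one at a
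    time and, almost surely, outputs infinitely many letters.  It is
    \emph{exact} if these are iid with law $D$.  A toss is charged when it is
    drawn from the source; a buffer of recycled tosses counts as memory.  The
    lower bound uses only two features of this model.  First, $U_t$
    determines $U_0, \dotsc, U_{t-1}$ and $X_{\leq t}$, where $U_0$ is empty.
    Second, each possible value $u$ of $U_t$ has probability $2^{-|u|}$.  In
    particular $\EE|U_t| = H(U_t) \geq t H(D)$, so $\loss \geq 0$.

\subsection{Knuth--Yao and batches}

    Given finitely many masses that sum to $1$, the Knuth--Yao tree has one
    leaf at level $j$ for each term $2^{-j}$ in the binary expansion of each
    mass.  Its overhead is the entropy of the level given the outcome.  We
    need the usual bound on that entropy, in the form of
    \cite[Proposition~2]{SW25}.

    \begin{proposition}                                        \label{pro:+2}
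        If the probabilities of the values of $J$ are proportional to
        distinct powers of $2$, then $H(J) \leq 2$.
    \end{proposition}

    \begin{proof}
        Let $R \geq 1$ be the rank of $J$ in order of decreasing probability.
        Then $\PP\{R = i \mid R \geq i\} \geq 1/2$, so $\EE R \leq 2$.
        Gibbs' inequality against the law $(2^{-i})_{i \geq 1}$ gives $H(R)
        \leq \EE R$.
    \end{proof}

    With shelf life $0$, the next sample has law $D$ whatever the earlier
    tosses were, so it costs at least as much as this tree.  The ``$+2$''
    barrier is therefore the case $b = 0$ of our question.  A tree for
    $D^{b+1}$ has shelf life $b$ and loss below $2/(b + 1)$.  The restart
    protocols of Kozen and Soloviev \cite{KS22} for uniform sources likewise
    have loss inversely proportional to their latency.

\subsection{Recyclers}

    Knuth and Yao can also refine their tree one sample at a time, and Han
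    and Hoshi \cite{HH97} refine a partition of the unit interval.  Both
    achieve zero loss with growing memory.  MichelangeRoll and the sampler of
    \cite{DS26a} keep a bounded uniform integer.  None of these comes with an
    expiry date.  Even a reset of MichelangeRoll does not provide one, as the
    tosses it releases can leave leftovers of their own.

    The lower bounds of \cite{DS26b} concern memory.  They find a short cycle
    in a finite state space and apply Diophantine estimates to the logarithms
    of the masses.  For Bernoulli$(1/3)$ this gives $(1/5.116201 - o(1))
    \log_2(1/\varepsilon)$ bits.  Our samplers may have infinitely many
    states, so no cycle is available.  We use divisibility by an odd prime
    instead, which yields the right leading constant for each individual
    rational $D$.

\subsection{Delay in source coding}

    The closest earlier question was asked about compression.  Shayevitz,
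    Meron, Feder, and Zamir \cite{SMFZ14} showed that the redundancy of a
    lossless code can decay exponentially in the decoding delay.  Their
    exponent is at least the R\'enyi entropy $-\log_2 \sum_i p_i^2$, and at
    most $8 \log_2(n/q)$ for almost every source.  Their converse observes
    that a delay constraint restricts binary expansions beyond roughly $b
    \log_2(1/q)$ digits, and Section~\ref{sec:crumbs} starts from the same
    idea.  For exact sampling we are able to determine the exponent.  It is
    $\log_2(1/q)$, which exceeds the R\'enyi entropy unless $D$ is uniform.

\section{Small Loss Forces Short Binary Expansions}        \label{sec:crumbs}

    In this section $D$ need not be rational.  Fix $b \geq 1$ and an exact
    sampler for which $\delta \coloneqq \loss + \leak_b$ is finite.  Then
    every $H(U_t)$ is finite.  For a nonnegative sequence, let $\avg{x_t}
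    \coloneqq \limsup_T (x_1 + \dotsb + x_T) / T$.  This average is
    subadditive and is unchanged by a fixed shift of the index.  For discrete
    random variables, $P(A)$ and $P(A \mid B)$ denote the pmf and the
    conditional pmf evaluated at the realized values.

    We follow the random number
    \[
        W_t \coloneqq P(U_t, X_{\leq t+b}).
    \]
    When $\delta$ is small, $W_t$ is usually very close to a number with only
    $b \log_2(1/q) + O(1)$ significant bits, and $W_{t+1}$ is usually very
    close to $W_t \cdot p(X_{t+b+1})$.  We prove these two facts here and
    play them against each other in Section~\ref{sec:proof}.

\subsection{New tosses show up in the output}

    Put
    \[
        \iota_t \coloneqq I(U_t; X_{>t+b} \mid X_{\leq t+b}),
        \qquad
        \eta_t \coloneqq H(U_t \mid U_{t-1}, X_{\leq t+b}).
    \]
    Thus $\avg{\iota_t} = \leak_b \leq \delta$, and $\eta_t$ is the
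    uncertainty that remains, $b$ samples later, about the tosses drawn for
    $X_t$.

    \begin{lemma}                                             \label{lem:eta}
        $\avg{\eta_t} \leq \delta$.
    \end{lemma}

    \begin{proof}
        With $X$ denoting the whole output,
        \[
            \eta_t = H(U_t \mid U_{t-1}, X)
            + I(U_t; X_{>t+b} \mid U_{t-1}, X_{\leq t+b}).
        \]
        The second term is at most $\iota_t$ by the chain rule, since $U_t$
        determines $U_{t-1}$.  The first terms, summed over $t \leq T$, give
        $H(U_T \mid X) \leq H(U_T \mid X_{\leq T}) = \EE|U_T| - T H(D)$.
    \end{proof}

\subsection{Crumbs are rare}

    The string $U_{t+b}$ determines $(U_t, X_{\leq t+b})$.  Hence $W_t$ is
    the sum of $2^{-|u|}$ over the values $u$ of $U_{t+b}$ that are
    compatible with $(U_t, X_{\leq t+b})$.  Call a term of this sum a
    \emph{crumb} if it is at most $q^b W_t / 4$.  Let $\gamma_t W_t$ be the
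    sum of the crumbs, and let $V_t \coloneqq (1 - \gamma_t) W_t$ be the sum
    of the other terms.  Those terms are multiples of $\omega_t$, the least
    power of $2$ exceeding $q^b W_t / 4$.  Therefore
    \begin{equation}
        V_t = A_t \omega_t
        \quad \text{for an integer } 0 \leq A_t < 4 q^{-b}.    \label{short}
    \end{equation}
    Seeing $b$ more samples ordinarily raises the probability of an event by
    a factor of at most $q^{-b}$.  This is not enough to identify a crumb.

    \begin{lemma}                                           \label{lem:crumb}
        $\avg{\EE\gamma_t} \leq (b + 3) \delta$.
    \end{lemma}

    \begin{proof}
        Let $Y \coloneqq (X_{t+b+1}, \dotsc, X_{t+2b})$, and put
        \[
            \Lambda \coloneqq \frac{P(Y \mid U_t, X_{\leq t+b})}{p(Y)},
            \qquad
            \Pi \coloneqq P(U_{t+b} \mid U_t, X_{\leq t+2b})
            \leq \frac{2^{-|U_{t+b}|}}{W_t \, p(Y) \, \Lambda}.
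        \]
        The mean $\EE\gamma_t$ is the probability that $2^{-|U_{t+b}|} \leq
        q^b W_t / 4$.  As $p(Y) \geq q^b$, this event implies $\Pi \Lambda
        \leq 1/4$, and so $\Pi \leq 1/2$ or $\Lambda \leq 1/2$.

        By Markov's inequality for $-\log_2 \Pi$ and the chain rule,
        \[
            \PP\{\Pi \leq 1/2\}
            \leq H(U_{t+b} \mid U_t, X_{\leq t+2b})
            \leq \eta_{t+1} + \dotsb + \eta_{t+b}.
        \]
        Exactness gives $\EE \log_2 \Lambda = I(U_t; Y \mid X_{\leq t+b})
        \leq \iota_t$, and $\EE[1/\Lambda] \leq 1$.  So the nonnegative
        variable $\ln\Lambda + 1/\Lambda - 1$ has mean at most $\iota_t \ln
        2$.  It is at least $1 - \ln 2$ when $\Lambda \leq 1/2$, whence
        $\PP\{\Lambda \leq 1/2\} \leq 3 \iota_t$.  Add the two bounds,
        average over $t$, and use Lemma~\ref{lem:eta}.
    \end{proof}

\subsection{Old tosses barely bias the next sample}

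    Let $\theta_t$ be the expected $\ell^1$ distance between $D$ and the law
    of $X_{t+b+1}$ given $(U_t, X_{\leq t+b})$.  With shelf life $b$, it is
    zero.  In general, Pinsker's inequality gives $\avg{\theta_t} =
    O(\sqrt\delta)$, but the square root would cost us a factor of two in the
    exponent.  It can be avoided because each group of old tosses is nearly
    determined by the earlier tosses and the output.

    \begin{lemma}                                            \label{lem:bias}
        $\avg{\theta_t} \leq q^{2b} + O(b\delta)$.
    \end{lemma}

    \begin{proof}
        For $1 \leq s \leq t$, put $\kappa_{s,t} \coloneqq I(U_s; X_{t+b+1}
        \mid U_{s-1}, X_{\leq t+b})$.  The chain rule gives $\iota_\tau =
        \sum_{s \leq \tau \leq t} \kappa_{s,t}$, so
        \begin{equation}
            \sum_{1 \leq s \leq t \leq T} (t - s + 1) \kappa_{s,t}
            \leq \sum_{\tau=1}^T \iota_\tau.                   \label{kappa}
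        \end{equation}

        Fix $t$.  For $0 \leq s \leq t$, let $D_s$ be the law of $X_{t+b+1}$
        given $(U_s, X_{\leq t+b})$.  Then $D_0 = D$ by exactness, and
        $\theta_t = \EE\|D_t - D_0\|_1$.  Put $\Delta_s \coloneqq D_s -
        D_{s-1}$.  Pinsker's inequality gives $\EE\|\Delta_s\|_1^2 \leq 2
        \kappa_{s,t} \ln 2$.

        Given $(U_{s-1}, X_{\leq t+b})$, guess a most likely value of $U_s$,
        and let $B$ be the event that the guess is wrong.  Since $1 - x \leq
        -\ln x$ and min-entropy is at most entropy,
        \[
            \PP(B) \leq H(U_s \mid U_{s-1}, X_{\leq t+b}) \ln 2
            \leq \eta_s \ln 2.
        \]
        Under the same conditioning, $\Delta_s$ has mean zero and is constant
        off $B$.  The complement of $B$ thus contributes no more to
        $\EE\|\Delta_s\|_1$ than $B$ does.  By Cauchy--Schwarz and AM--GM,
        \[
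            \EE\|\Delta_s\|_1
            \leq 2 \, \EE\bigl[\mathbf 1_B \|\Delta_s\|_1\bigr]
            \leq 2 \sqrt{\eta_s \kappa_{s,t}}
            \leq \frac{\eta_s}{t - s + 1} + (t - s + 1) \kappa_{s,t}.
        \]
        Use this for $s > t - N$, where $N \coloneqq \lceil q^{-2b} \rceil$.
        If $t > N$, treat the older tosses all at once by Pinsker's
        inequality:
        \[
            \EE\|D_{t-N} - D_0\|_1
            \leq 2 \Bigl( \sum_{s \leq t-N} \kappa_{s,t} \Bigr)^{1/2}
            \leq \frac1N + \sum_{s \leq t-N} (t - s + 1) \kappa_{s,t}.
        \]
        Add these estimates and average over $t$.  By \eqref{kappa} and
        Lemma~\ref{lem:eta}, we get $\avg{\theta_t} \leq 1/N + (1 + \ln N)
        \delta + \delta$.
    \end{proof}

    The next lemma collects what we will use.

    \begin{lemma}                                            \label{lem:step}
        There are random variables $\Gamma_t \geq 0$ with $\avg{\EE\Gamma_t}
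        \leq q^{2b-1} + O(b\delta)$ and the following property.  Whenever
        $\Gamma_t \leq 1/2$, we have $V_t \geq W_t / 2$, $V_{t+1} \geq
        W_{t+1} / 2$, and
        \[
            \Bigl| \ln \frac{V_{t+1}}{V_t \, p(X_{t+b+1})} \Bigr|
            \leq 2 \Gamma_t.
        \]
    \end{lemma}

    \begin{proof}
        Put
        \[
            R \coloneqq
            \frac{P(X_{t+b+1} \mid U_t, X_{\leq t+b})}{p(X_{t+b+1})},
            \qquad
            G \coloneqq P(U_{t+1} \mid U_t, X_{\leq t+b+1}).
        \]
        Then $W_{t+1} = W_t \, p(X_{t+b+1}) R G$, so the ratio in the
        statement is $R G (1 - \gamma_{t+1}) / (1 - \gamma_t)$.  Take
        $\Gamma_t \coloneqq |R - 1| + (1 - G) + \gamma_t + \gamma_{t+1}$ and
        use $|\ln(1 + x)| \leq 2|x|$ for $|x| \leq 1/2$.  We have $\EE|R - 1|
        \leq \theta_t / q$ and $\EE[1 - G] \leq \EE[-\ln G] \leq \eta_{t+1}$.
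        The bound on the average now follows from
        Lemmas~\ref{lem:eta}--\ref{lem:bias}.
    \end{proof}

\section{Carving along the Rarest Outcome}                  \label{sec:carve}

    Our sampler will maintain the conditional law of its own future output.
    Drawing tosses amounts to cutting this law into pieces whose masses are
    powers of $2$ and choosing one piece.  Entropy is lost where two pieces
    overlap, because there the output does not reveal the choice.  A finite
    shelf life limits how fine a cut can be, so some overlap is unavoidable.
    We steer every overlap into a long run of the rarest letter.

    Let $z$ be a letter of mass $q$, let $\mu$ be the law of an infinite iid
    sequence from $D$, and let $[v]$ be the cylinder of sequences that begin
    with the word $v$.  A \emph{profile} is a bounded measurable function $f
    \geq 0$ on sequences.  Its \emph{mass} is $\int f \, d\mu$.  It has
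    \emph{depth} $h$ if it depends only on the first $h$ letters; depth
    $\infty$ is no restriction.

    Fix the following constants, in this order.  They depend only on $D$.
    \begin{itemize}
        \item $\lambda \coloneqq \lceil \log_2(1/q) \rceil$, \ $k \coloneqq
            \lambda + 1$, \ and $a \coloneqq q^{k+2}$.
        \item An integer $c$ with $(\max_i p_i)^c < a/2$.
        \item $r \coloneqq k + c$ \ and $K \coloneqq \lambda (r + k + 2)$.
        \item An integer $g$ with $(\max_i p_i)^g \leq q^{K+r+k+3}$.  This
            implies $g \geq K + r + k + 3$.
        \item $h_0 \coloneqq g + 2r + 1$.
    \end{itemize}

    Each cut has to leave room for later cuts.  Call $f$ \emph{roomy} at a
    word $v$ if $f$ is identically equal to $\sup_{[v]} f$ on some cylinder
    $[vx]$ with $|x| \leq r$.  This resembles the corkscrew condition for
    domains \cite{JK82}.  It holds trivially if $f$ is constant on $[v]$.
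    Call $f$ \emph{workable} with \emph{stem} $s$ if $f$ vanishes outside
    $[s]$ and is roomy at every word of length at least $|s| + g$.

\subsection{Carve one piece}

    \begin{lemma}                                           \label{lem:carve}
        Let $\phi \in [a, 1 - a]$ and $d \in \{1, 2, \dotsc, \infty\}$.
        There is a profile $\chi \leq 1$ of mass $\phi$ with the following
        properties.
        \begin{itemize}
            \item For each $0 \leq i < d$, it is identically $0$ or
                identically $1$ on every cylinder $[z^i x]$ with $|x| = c$
                and $x_1 \neq z$.  Both values occur for each $i$.
            \item It is constant on $[z^d]$.
        \end{itemize}
        Consequently $\chi$ has depth $d + c$, and both $\chi$ and $1 - \chi$
        are roomy at every word.
    \end{lemma}

    \begin{proof}
        List the words $x$ of length $c$ that do not begin with $z$.  The
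        partial sums of their probabilities climb from $0$ to $1 - q$ in
        steps smaller than $a/2$.  Put $\phi_0 \coloneqq \phi$.  Given
        $\phi_i \in [a, 1 - a]$, the interval
        \[
            [\phi_i - q(1 - a), \ \phi_i - qa] \cap (0, \ 1 - q)
        \]
        has length $\min\{q(1 - 2a),\ \phi_i - qa,\ 1 - \phi_i - qa,\ 1 - q\}
        \geq a/2$.  So it contains a partial sum $\sigma_i$, which uses some
        but not all of the words.  Set $\chi = 1$ on $[z^i x]$ for the words
        used and $\chi = 0$ for the rest.  Continue with $\phi_{i+1}
        \coloneqq (\phi_i - \sigma_i) / q \in [a, 1 - a]$.  On $[z^d]$, set
        $\chi = \phi_d$ if $d$ is finite and $\chi = 0$ otherwise.  The
        relations $\phi_i = \sigma_i + q \phi_{i+1}$ show that the mass is
        $\phi$.

        At $v = z^i$ with $i < d$, roominess holds because both $0$ and $1$
        occur.  At any other $v$, the profile is constant on each $[vx]$ with
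        $|x| = c$, and one of these cylinders attains the supremum.
    \end{proof}

\subsection{Carve a whole binary expansion}

    \begin{lemma}                                           \label{lem:split}
        Let $h_0 \leq h \leq \infty$.  Let $f$ be a profile of depth $h$ that
        is roomy at every word, and let $M = \sum_{j \in \mathcal J} 2^{-j} >
        0$ be a binary expansion of its mass.  Then $f = \sum_{j \in \mathcal
        J} f_j$, where each $f_j$ is a workable profile of depth $h$ and mass
        $2^{-j}$.  Moreover, if $(J, Y)$ has joint law $f_j(y) \, \mu(dy) /
        M$, then
        \[
            H(J \mid Y_1, \dotsc, Y_\ell) = O(\ell q^\ell)
            \qquad \text{for all integers } 1 \leq \ell \leq h.
        \]
    \end{lemma}

    \begin{proof}
        Let $S \coloneqq \sup f$.  Roominess at the empty word gives a word
        $w_0$ of length $r$ with $f = S$ on $[w_0]$.  Put $w \coloneqq w_0 z$
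        and $F \coloneqq S p(w)$, the mass of $f$ on $[w]$.  Then
        \[
            q^{r+1} M \leq q^{r+1} S \leq F \leq M/2.
        \]
        All fine cuts will be made inside $[w]$.  Say that a number has
        \emph{scale} $i \geq 0$ if it lies in $(F q^{i+k+2}, F q^{i+k+1}]$.
        Each scale contains at most $\lambda$ powers of $2$.

        The least index $j_0 \in \mathcal J$ will receive whatever is left at
        the end.  Every other index $j$ has a \emph{demand} $2^{-j}$, and
        these demands total at most $M/2$.  Call $j \neq j_0$ \emph{big} if
        its demand exceeds $F q^{k+1}$.  Big demands lie in $(M q^{r+k+2},
        M]$, so there are at most $K$ of them.  Every other demand has a
        scale.

        \emph{Step one: reduce the big demands.}  For $i = 1, 2, \dotsc$ in
        turn, give the $i$th big index all of $f$ on unused cylinders of
        length $g$ outside $[w]$.  Do so one cylinder at a time, until its
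        unmet demand is at most $F q^{i+k+1}$.  The supply suffices because
        the mass outside $[w]$ is at least $M/2$.  Each cylinder holds mass
        at most $S q^{K+r+k+3} \leq F q^{i+k+2}$.  So the unmet demand ends
        above $F q^{i+k+1} - F q^{i+k+2} \geq F q^{i+k+2}$ and has scale $i$.
        Now every unmet demand has a scale, and each scale has at most
        $\lambda + 1$ of them.

        \emph{Step two: meet the demands.}  Put $d \coloneqq h - 2r - 1 > K$.
        A \emph{tag} is a word of length $k$ that does not begin with $z$.
        There are at least $2^\lambda \geq \lambda + 1$ tags.  For $0 \leq i
        < d$ and a tag $e$, call $[w z^i e]$ a \emph{site} of scale $i$.  The
        sites and $[w z^d]$ partition $[w]$.

        Assign each demand of scale $i < d$ its own site of scale $i$.  The
        site holds mass between $F q^{i+k}$ and $F q^i$, so the demand is a
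        fraction $\phi \in [a, q]$ of it.  Take $\chi$ from
        Lemma~\ref{lem:carve} with parameters $\phi$ and $d - i$.  Give this
        index the profile $S\chi$ on its site, with $\chi$ applied to the
        letters after $w z^i e$.  That profile has depth $(r + 1) + i + k +
        (d - i) + c = h$.

        If $d$ is finite, the demands of scale at least $d$ are distinct
        powers of $2$ totaling at most $2 F q^{d+k+1} \leq F q^d$.  Meet each
        with a constant profile on $[w z^d]$.  Finally put $f_{j_0} \coloneqq
        f - \sum_{j \neq j_0} f_j$.  It is nonnegative, has depth $h$, and
        has mass $2^{-j_0}$.

        \emph{Step three: the pieces are workable.}  If $j \neq j_0$ is not
        big, take as its stem the word $w z^i e$ or $w z^d$ on whose cylinder
        it lives.  Roominess follows from Lemma~\ref{lem:carve} or from
        constancy.  For the other indices take the empty stem, and let $|v|
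        \geq g$.

        The site of a big index $j$ has length at most $r + 1 + K + k \leq
        g$.  So on $[v]$ the piece $f_j$ agrees with $f$, with $S\chi$, or
        with $0$.  Each is roomy there.

        For $j_0$, if $[v]$ lies outside $[w]$, the piece agrees on $[v]$
        with $f$ or with $0$.  If $[v]$ lies in $[w z^d]$ or in a site, the
        piece is constant there or agrees with $S(1 - \chi)$.  In the
        remaining case $v = w z^i e'$, where $i < d$ and $e'$ is a proper,
        possibly empty, prefix of a tag $e$.  Whether or not the site $[w z^i
        e]$ was used, $f_{j_0} = S$ on some $[w z^i e x]$ with $|x| = c$.
        This word extends $v$ by at most $k + c = r$ letters, as required.

        \emph{Step four: the overlap is small.}  For $\ell < h_0$, the bound
        $H(J) \leq 2$ of Proposition~\ref{pro:+2} suffices.  Otherwise put
        $i_0 \coloneqq \ell - 2r - 1$, so that $K < i_0 \leq d$.  Mark the
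        cylinder $[w z^{i_0}]$, and mark $[w z^i e z^{i_0-i}]$ for each used
        site $[w z^i e]$ with $i < i_0$.  The marked cylinders are disjoint
        and have length at most $\ell$.  Each contains $Y$ with probability
        at most $F q^{i_0} / M \leq q^{i_0}$.

        Outside the marked cylinders, the first $\ell$ letters determine $J$.
        Indeed, $g$ letters suffice outside $[w]$, and $(r + 1) + i + k +
        (i_0 - i) + c = \ell$ letters suffice in a site of scale $i < i_0$.
        On each of the at most $(\lambda + 1)\ell$ marked cylinders inside
        those sites, $J$ takes at most two values.  On $[w z^{i_0}]$, either
        $J = j_0$, or $J$ is an index that is not big and whose entire piece
        lies in this cylinder.  By Proposition~\ref{pro:+2}, the entropy of
        $J$ given $Y \in [w z^{i_0}]$ is at most $1 + 2$.  Altogether,
        \[
            H(J \mid Y_1, \dotsc, Y_\ell)
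            \leq \bigl((\lambda + 1)\ell + 3\bigr) q^{\ell-2r-1}. \qedhere
        \]
    \end{proof}

\section{Proof of the Main Theorem}                         \label{sec:proof}

    We first finish the lower bound (A).  We then assemble the sampler for
    (B) and (C) and check its output law, its shelf life, its entropy cost,
    and its complexity.

\subsection{No sampler beats the rarest outcome}

    Let $D$ be as in (A), with common denominator $m$, and keep the notation
    of Section~\ref{sec:crumbs}.  By the chain rule, $\leak_b$ is
    nonincreasing in $b$.  So it is enough to treat all $b$ above a threshold
    that depends only on $D$.

    Call step $t$ \emph{clean} if $V_t > 0$ and $V_{t+1} = V_t \,
    p(X_{t+b+1})$ exactly.  Put $Z \coloneqq 4 m q^{-b}$, and suppose that
    $\Gamma_t < 1/(4Z)$.  Then $V_t$ and $V_{t+1}$ are positive by
    Lemma~\ref{lem:step}, and \eqref{short} gives
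    \[
        \rho \coloneqq \frac{V_{t+1}}{V_t \, p(X_{t+b+1})}
        = 2^j \, \frac{m A_{t+1}}{m \, p(X_{t+b+1}) A_t}
    \]
    for some integer $j$.  The numerator and denominator of the last fraction
    are positive integers below $Z$.  So $\rho$ or $1/\rho$ is a fraction
    with denominator below $Z$, and $\rho \neq 1$ would imply $|\ln\rho| \geq
    \ln(1 + 1/Z) \geq 1/(2Z)$.  Lemma~\ref{lem:step} rules this out, so the
    step is clean.  By Markov's inequality,
    \begin{equation}
        \PP\{\text{step $t$ is not clean}\} \leq 4 Z \, \EE\Gamma_t.
                                                               \label{clean}
    \end{equation}

    Clean steps cannot go on for long.  Some mass is not a power of $1/2$, so
    there is an odd prime $\pi$ whose valuation $\ord_\pi(p_i)$ is nonzero
    for some $i$.  If steps $t, \dotsc, t + L - 1$ are all clean, then
    \eqref{short} gives
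    \begin{equation}
        \Bigl| \sum_{s=1}^{L} \ord_\pi p(X_{t+b+s}) \Bigr|
        = \bigl| \ord_\pi A_{t+L} - \ord_\pi A_t \bigr|
        \leq \log_3(4 q^{-b}) = O(b).                           \label{walk}
    \end{equation}
    The summands are iid, bounded, and not identically zero.  If their mean
    is nonzero, Chebyshev's inequality shows that \eqref{walk} fails with
    probability at least $1/2$ for a suitable $L = O(b)$.  If their mean is
    zero, their variance is positive, and the central limit theorem gives the
    same conclusion for a suitable $L = O(b^2)$.  Note also that
    \[
        H(D) = -\sum_{\pi \text{ prime}}
        \Bigl( \sum_i p_i \ord_\pi p_i \Bigr) \log_2 \pi.
    \]
    If $H(D)$ is irrational, some odd prime therefore has nonzero mean, and
    we can take $L = O(b)$.

    Among any $L$ consecutive steps, the expected number that are not clean
    is thus at least $1/2$.  With \eqref{clean} and Lemma~\ref{lem:step},
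    \[
        \frac{q^b}{32 m L} = \frac{1}{8 Z L}
        \leq \avg{\EE\Gamma_t} \leq q^{2b-1} + O(b\delta).
    \]
    For large $b$, the term $q^{2b-1}$ is less than half of the left side.
    Hence $\delta = \Omega(q^b / (bL))$, which is (A).

\subsection{The sampler}

    Fix $h$ with $h_0 \leq h \leq \infty$.  The state of the sampler is a
    workable profile $f$ of mass $1$ and depth $h$, together with its stem
    $s$.  Initially $f \equiv 1$ and $s$ is empty.  Repeat the following
    round forever.
    \begin{itemize}
        \item Output the letters of $s$.  This needs no tosses.
        \item For each word $y$ of length $g$, define $f^y(x) \coloneqq p(sy)
            f(syx)$.  These profiles have depth $h$ and are roomy at every
            word, and their masses sum to $1$.
        \item Split each $f^y$ of positive mass into pieces $f^y_j$ by
            Lemma~\ref{lem:split}.
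        \item Walk down the Knuth--Yao tree for these masses.  It reaches the
            leaf $(y, j)$ with probability $2^{-j}$.
        \item Output the letters of $y$.  Replace $f$ by $2^j f^y_j$, and
            replace $s$ by the stem of that piece.
    \end{itemize}

\subsection{The sampler is exact and its tosses expire}

    After $N$ rounds, let $o_N$ be the output so far.  Let $\nu_N$ be the law
    of $o_N$ followed by a sequence drawn from $f\mu$, where $f$ is the
    current state.  The pieces add up to the profile they were cut from, so
    $\nu_N([v])$ is a martingale in $N$ for every word $v$.  Once $N \geq
    |v|$, it is the indicator that the actual output begins with $v$.  Hence
    $\nu_N$ is the conditional law of the whole output given the tosses of
    the first $N$ rounds.  Since $\nu_0 = \mu$, the sampler is exact.

    Now condition on $U_t = u$, and let $N$ be the number of tree walks made
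    by the time $X_t$ is output.  This is the same as conditioning on the
    first $N$ rounds drawing $u$, so the output has law $\nu_N$.  We have
    $|o_N| < t + g$.  If $h$ is finite, the density of $\nu_N$ with respect
    to $\mu$ therefore depends only on the first $t + g + h$ letters.  Given
    $u$ and those letters, the later letters are iid with law $D$.  So the
    sampler has shelf life $g + h$.

\subsection{The sampler loses little and leaks little}

    Given $U_{t-1}$, it is known whether a tree walk takes place just before
    $X_t$.  If not, then $U_t = U_{t-1}$.  If so, the new tosses are
    determined by the leaf $(y, j)$, and $y$ can be read from the output.
    Given $y$, the index $j$ and the letters after $y$ have the joint law in
    Lemma~\ref{lem:split}.  In both cases,
    \begin{equation}
        H(U_t \mid U_{t-1}, X_{\leq t+g+\ell}) = O(\ell q^\ell)
        \qquad \text{for all integers } 1 \leq \ell \leq h.   \label{reveal}
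    \end{equation}
    By the chain rule,
    \[
        \EE|U_T| = H(U_T)
        \leq H(X_{\leq T+g+\ell}) + H(U_T \mid X_{\leq T+g+\ell})
        \leq (T + g + \ell) H(D) + T \cdot O(\ell q^\ell).
    \]
    For finite $h$, take $\ell = h$ to get $\loss = O(h q^h)$.

    For $h = \infty$, let $\ell \to \infty$ to get $\loss = 0$.  Moreover,
    for $b > g$, \eqref{reveal} gives
    \[
        I(U_t; X_{>t+b} \mid X_{\leq t+b})
        \leq \sum_{\tau=1}^t H(U_\tau \mid U_{\tau-1}, X_{\leq t+b})
        \leq \sum_{\ell \geq b-g} O(\ell q^\ell) = O(b q^b).
    \]
    For $b \leq g$, the chain rule gives $\leak_b \leq \leak_{g+1} + g H(D) =
    O(1)$.

\subsection{Space and time for rational distributions}

    Let $D$ have common denominator $m$, and let $h$ be finite.  Store a
    profile as an $n$-ary tree of height at most $h$, with one value on each
    leaf.  A round moves the root down by at least one level and creates
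    $O(h^2)$ nodes, since there are $O(h)$ sites with $O(h)$ nodes each.  A
    node lasts for $O(h)$ rounds, so there are always $O(h^3)$ nodes.

    The values could still grow in length, so we add a rounding step.  Before
    splitting $f^y$, round its values down to multiples of $2^{-\lambda h}$,
    and apply Lemma~\ref{lem:split} to the rounded profile if its mass is
    positive.  Rounding is monotone, so it preserves roominess.  The part
    rounded away is constant on each leaf cylinder $[v]$.  Divide each such
    constant into further constant pieces, following the binary expansion of
    its mass, and include that mass in the Knuth--Yao tree.  These extra
    pieces are workable with stem $v$.  All pieces still add up to $f^y$, so
    exactness and shelf life are unaffected.

    An extra piece is chosen with probability at most $n^g 2^{-\lambda h} =
    O(q^h)$.  The indicator of this event has entropy $O(h q^h)$.  Given the
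    event, the leaf has entropy at most $\log_2(n^{g+h}) + 2 = O(h)$.  Given
    its complement, Lemma~\ref{lem:split} applies as before.  So
    \eqref{reveal} still holds for $\ell = h$, and the loss remains $O(h
    q^h)$.

    It remains to bound the lengths of the numbers.  A rounded value is at
    most $q^{-h}$.  On a cylinder of length at most $h$, the mass of a
    rounded profile is a multiple of $2^{-\lambda h} m^{-h}$.  In
    Lemma~\ref{lem:split} we thus have $M \geq 2^{-O(h)}$, so every index is
    $O(h)$ except those of scale at least $d$.  The total demand of the
    latter is found by subtraction.  It follows that the leaf masses of all
    other pieces are multiples of $2^{-O(h)} m^{-h}$, and their values are
    fractions of $O(h)$ bits.  If an extra piece or a piece of scale at least
    $d$ is chosen, the new state is $\mathbf 1_{[v]} / p(v)$ for its stem
    $v$, whatever $j$ is.  In no case does the length of the old values carry
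    over.

    The Knuth--Yao tree can be walked level by level.  This takes one
    long-division remainder for each of the $O(h^3)$ masses, the position
    within the current level, and a level counter that stops at $O(h)$.  The
    expected number of levels is $O(\log h)$.  So the memory and the expected
    time per round are polynomial in $h$, and each round outputs at least one
    sample.

\subsection{Putting it together}

    Part (A) was proved in the first subsection.  For (B) with $b \geq g +
    h_0$, run the sampler with $h = b - g$, using the rounding step if $D$ is
    rational.  For the finitely many smaller $b$, the ordinary Knuth--Yao
    tree suffices.  For (C), run the sampler with $h = \infty$.  This proves
    Theorem~\ref{thm:main}.  Taking logarithms in (A) and (B) gives
    \eqref{life}.

\section{Conclusion}

    To break the ``$+2$'' barrier, a sampler has to keep entropy from one
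    sample to the next.  For each rational $D$ whose masses are not all
    powers of $1/2$, a loss of $\varepsilon$ requires a shelf life of $(1 +
    o(1)) \log(1/\varepsilon) / \log(1/q)$, and that much is enough.
    Unlimited memory does not improve the leading term, and memory
    polylogarithmic in $1/\varepsilon$ already attains it.

    Several questions remain.  Our bounds on the loss differ by a factor of
    $b^3$, or $b^4$ when $H(D)$ is rational, and we do not know the correct
    power of $b$.  The constants of the construction, such as $n^g$, are far
    too large for practice, and we have not matched the
    $O(\log(1/\varepsilon))$ memory of \cite{DS26a}.  Finally, our observer
    sees the $b$ intervening samples.  Asking only that $X_{>t+b}$ be
    independent of $U_t$ is a weaker requirement, and our lower bound does
    not cover it.

\appendix

\section{Almost Every Real Distribution}                     \label{app:real}

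    Rationality was not used in Section~\ref{sec:crumbs}.  For typical real
    masses, the odd prime can be replaced by Sprind\v zuk's theorem
    \cite{Spr69}.  We use its simultaneous form, which follows by
    Khintchine's transference principle: for almost every real $x$ and every
    integer $L \geq 1$,
    \begin{equation}
        \max_{1 \leq i \leq L} \operatorname{dist}(N x^i, \mathbb Z)
        \geq N^{-2/L}
        \quad \text{for all sufficiently large integers } N.   \label{mahler}
    \end{equation}

    \begin{proposition}
        For Lebesgue-almost every distribution $D$ on $n \geq 2$ outcomes,
        the infimum of $\loss + \leak_b$ over exact samplers is $q^{b+o(b)}$.
        So is the infimum of $\loss$ over exact samplers with shelf life $b$.
    \end{proposition}

    \begin{proof}
        The upper bounds follow from Theorem~\ref{thm:main}(B).  For almost
        every $D$, \eqref{mahler} holds with $x = p_1$.  Fix $L \geq 3$, let
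        constants depend on $D$ and $L$, and put $\Sigma \coloneqq \Gamma_t +
        \dotsb + \Gamma_{t+L-1}$.  Consider the event $X_{t+b+1} = \dotsb =
        X_{t+b+L} = 1$, which has probability $p_1^L$.

        Suppose that this event occurs and $\Sigma \leq 1/2$.  By
        Lemma~\ref{lem:step}, $V_{t+i} = V_t p_1^i (1 + O(\Sigma))$ and
        $W_{t+i} = \Theta(V_t)$ for $0 \leq i \leq L$.  Let $\omega$ be the
        least of $\omega_t, \dotsc, \omega_{t+L}$, so that $\omega =
        \Theta(q^b V_t)$.  By \eqref{short}, the numbers $N_i \coloneqq
        V_{t+i} / \omega$ are integers.  They are of order $q^{-b}$ and
        satisfy $|N_0 p_1^i - N_i| = O(\Sigma q^{-b})$.  For large $b$,
        \eqref{mahler} then forces $\Sigma = \Omega(q^{b(1+2/L)})$.  The same
        bound is trivial if $\Sigma > 1/2$.

        Hence $\avg{\EE\Gamma_t} = \Omega(q^{b(1+2/L)})$.  Since $1 + 2/L <
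        2$, Lemma~\ref{lem:step} gives $\delta = \Omega(q^{b(1+2/L)} / b)$.
        This holds for every $L \geq 3$, which proves the claim.
    \end{proof}

\begin{thebibliography}{SMFZ14}

\bibitem[BH05]{BH05}
Boaz Barak and Shai Halevi.
\newblock A model and architecture for pseudo-random generation with
  applications to /dev/random.
\newblock In {\em ACM Conference on Computer and Communications Security},
  pages 203--212, 2005.

\bibitem[DS26a]{DS26a}
Thomas~L. Draper and Feras~A. Saad.
\newblock Efficient online random sampling via randomness recycling.
\newblock In {\em ACM--SIAM Symposium on Discrete Algorithms}, pages
  2473--2511, 2026.  arXiv:2505.18879.

\bibitem[DS26b]{DS26b}
Thomas~L. Draper and Feras~A. Saad.
\newblock Space--entropy lower bounds for random sampling, July 2026.
\newblock arXiv:2607.14503.

\bibitem[HH97]{HH97}
Te~Sun Han and Mamoru Hoshi.
\newblock Interval algorithm for random number generation.
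\newblock {\em IEEE Transactions on Information Theory}, 43(2):599--611, 1997.

\bibitem[JK82]{JK82}
David~S. Jerison and Carlos~E. Kenig.
\newblock Boundary behavior of harmonic functions in non-tangentially
  accessible domains.
\newblock {\em Advances in Mathematics}, 46(1):80--147, 1982.

\bibitem[KS22]{KS22}
Dexter Kozen and Matvey Soloviev.
\newblock Coalgebraic tools for randomness-conserving protocols.
\newblock {\em Journal of Logical and Algebraic Methods in Programming}, 125,
  2022.  arXiv:1807.02735.

\bibitem[KY76]{KY76}
Donald~E. Knuth and Andrew~C. Yao.
\newblock The complexity of nonuniform random number generation.
\newblock In {\em Algorithms and Complexity: New Directions and Recent
  Results}, pages 357--428. Academic Press, 1976.

\bibitem[SMFZ14]{SMFZ14}
Ofer Shayevitz, Eado Meron, Meir Feder, and Ram Zamir.
\newblock Delay and redundancy in lossless source coding.
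\newblock {\em IEEE Transactions on Information Theory}, 60(9):5470--5485,
  2014.  arXiv:1012.4225.

\bibitem[Spr69]{Spr69}
Vladimir~G. Sprind\v zuk.
\newblock {\em Mahler's Problem in Metric Number Theory}.
\newblock American Mathematical Society, 1969.

\bibitem[SW25]{SW25}
Jui-Hsiang Shao and Hsin-Po Wang.
\newblock {MichelangeRoll}: Sculpting rational distributions exactly and
  efficiently, July 2025.
\newblock arXiv:2507.00915.

\end{thebibliography}

\end{document}
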